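# Multi-Armed Bandit with Persistent Reward: The Exact Asymptotic Price of Summing Bin-Wise Confidence Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Multi-Armed Bandit with Persistent Reward, a pull pays in $T$ instalments, called bins, which may be arbitrarily dependent. The bin-wise approach of Agostini (2021) bounds each bin separately and adds the bounds. Its Bayesian version, PR-BW-BayesUCB-P, was left without a regret analysis. We determine how far this algorithm can be improved, for Bernoulli bins, known deterministic feedback, fixed $T$, and a horizon tending to infinity. We first compute its exact logarithmic regret coefficient. We then prove a lower bound, with a matching algorithm, for a class of optimistic index policies based on bin counters. The worst-case ratio between the two coefficients is an explicit constant $\rho_T$, which we determine for every $T$ and which satisfies $\ln T+1\le\rho_T\le\ln T+5/3$. When payments start immediately and never resume once stopped, $\rho_T$ is also the exact worst-case ratio to the best consistent policy of any kind. Finally, among sums of per-bin indices with a continuous limiting form, no tuning lowers this ratio by more than $\frac12\ln2$.

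## 1 Introduction

Many decisions are rewarded a little at a time. A subscriber pays every month until cancelling, and a listener plays or skips each part of a playlist. A natural way to learn in such problems is to keep a success counter for every month, or every part of the playlist, and to add up one optimistic estimate per counter.

Agostini (2021) formalized these problems as the Multi-Armed Bandit with Persistent Reward (MAB-PR) and called this strategy the *bin-wise* approach. The bin-wise algorithm PR-BW-BayesUCB-P performed best in the synthetic experiments of that thesis, which model lifetimes, but lost its lead on playlist data. The thesis leaves open both the analysis of its Bayesian algorithms and the question of when using the individual bins pays off.

There are two possible sources of inefficiency. The counters forget how the bins of one pull depend on each other. Moreover, adding the bounds treats all the estimates as if they could reach their largest errors together. We quantify both losses in the coefficient of $\ln N$ in the regret, where $N$ is the horizon and the bins are Bernoulli.

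For the index policies of Definition 2, the first loss amounts to paying for the most positively dependent bins with the observed means. Our main result is that the second loss is, in the worst case, exactly a factor $\rho_T=\ln T+O(1)$. For playlists with $T=80$, no consistent policy of this class improves the coefficient of PR-BW-BayesUCB-P by a factor larger than $6.05$, on any instance. For lifetimes, the factor $\rho_T$ limits every consistent policy.

### 1.1 Paper Structure

- Section 2 collects the tools we use and reviews the literature.
- Section 3 defines the problem, the class of policies, and the two rates that govern the regret.
- Section 4 gives the exact asymptotic regret of PR-BW-BayesUCB-P and of a new algorithm.
- Section 5 proves the lower bounds and determines $\rho_T$.
- Section 6 draws conclusions.

## 2 Preliminaries

### 2.1 Divergences

We write $\mathrm{KL}$ for the Kullback–Leibler divergence and $\mathrm{kl}(p,u)$ for its Bernoulli version. For every real $s$, the variational inequality for $\mathrm{kl}$ reads
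$$sp\le \mathrm{kl}(p,u)+\ln\big(1+u(e^s-1)\big). \tag{1}$$

For a law $\nu$ on $\{0,\dots,T\}$ and $\theta\in[0,T)$, let $\mathcal K(\nu,\theta)$ be the infimum of $\mathrm{KL}(\nu,\nu')$ over the laws $\nu'$ on this set with mean larger than $\theta$. Honda and Takemura (2011, Lemmas 2 and 4, Theorem 5) show that allowing mean equal to $\theta$ does not change the infimum, and that
$$\mathcal K(\nu,\theta)=\sup_{\xi>T}\ \mathbb E_{X\sim\nu}\ln\frac{\xi-X}{\xi-\theta}. \tag{2}$$

The function $\mathcal K$ is jointly continuous. Indeed, it is lower semicontinuous by (2), and upper semicontinuous because the infimum can be restricted to laws of full support. It is convex in $\theta$, zero up to the mean of $\nu$, and strictly increasing afterwards. It is at most $\ln\frac{T}{T-\theta}$, and it diverges as $\theta\to T$ if the mean of $\nu$ is below $T$.

We also use the method of types (Cover and Thomas, 2006, Chapter 11). With $n$ independent draws from a law $Q$ on $M$ symbols, there are at most $(n+1)^M$ possible empirical laws $\pi$, and each satisfies
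$$(n+1)^{-M}e^{-n\mathrm{KL}(\pi,Q)}\le \mathbb P(\text{empirical law}=\pi)\le e^{-n\mathrm{KL}(\pi,Q)}. \tag{3}$$

### 2.2 Related works

The closest work, after the thesis itself, is Romano et al. (2022). They give a lower bound in terms of the mean total rewards, and algorithms with better guarantees when blocks of bins are independent. Schlisselberg et al. (2025) obtain nearly matching regret orders when the reward equals its delay. Zhang et al. (2026) bound the Bayesian regret under Gaussian progressive feedback. In semi-bandits, Degenne and Perchet (2016) and Perrault et al. (2020) study how the regret depends on the covariance of the outcomes.

Without persistency, the optimal coefficient is governed by $\mathcal K$ (Burnetas and Katehakis, 1996; Honda and Takemura, 2011). Our new algorithm applies the empirical KL-UCB index of Cappé et al. (2013) to the comonotone coupling of the bins. The extremality of that coupling in the convex order is classical (Dhaene et al., 2002). Section 4 borrows the comparison of posterior quantiles with KL bounds from Kaufmann et al. (2012), and a counting argument from Honda and Takemura (2011). Gore and Kalyanakrishnan (2026) prove lower bounds for a different class of index policies, whose indices change only when their arm is pulled.

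For lifetimes, adding bin-wise bounds means integrating a confidence band for the survival function. This idea is due to Anderson (1969), and the band here is of the type studied by Berk and Jones (1979) and Owen (1995). Theorem 3 gives the exact worst-case loss of exponent of this construction relative to $\mathcal K$. To the best of our knowledge, this inequality is new.

## 3 Problem Formulation

### 3.1 The MAB-PR Problem

There are $K\ge2$ arms and $N$ rounds, and $T$ stands for the $T_{\max}$ of the thesis. A pull of arm $j$ draws an independent *bucket* $Z\in\{0,1\}^T$ from an unknown law with mean vector $\gamma_j$. The pull earns $R_j|Z|$, where $|z|=\sum_m z_m$ and the feedback $R_j>0$ is known. We assume $|\gamma_j|<T$ for every arm.

In the myopic configuration, bin $m$ of a pull made in round $t$ is revealed at the end of round $t+m-1$. The farsighted configuration reveals the trailing zeros earlier. Our results hold in both, because in both at most $T$ buckets are incomplete at any time. We regard the successive buckets of each arm as drawn in advance.

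**Definition 1 (Lifetime Instance).** *An instance is a lifetime instance if all its buckets have the form $(1,\dots,1,0,\dots,0)$.*

This is tight persistency with zero delay, the setting of all the synthetic experiments of the thesis.

### 3.2 Performance measures

Let $\mu_j=R_j|\gamma_j|$, $\mu^*=\max_j\mu_j$, $\Delta_j=\mu^*-\mu_j$ and $\theta_j=\mu^*/R_j$. If arm $j$ is pulled $N_j$ times, the regret is $\mathfrak R_N=\sum_j\Delta_j\mathbb E[N_j]$. A policy is *consistent* if $\mathfrak R_N=o(N^a)$ for every $a>0$ on every instance.

On a lifetime instance, a bucket is determined by its total, whose law for arm $j$ we call $\nu_j$. The bound of Burnetas and Katehakis (1996) holds even if buckets are revealed at once. For every consistent policy and every suboptimal arm with $\theta_j<T$, it gives
$$\liminf_{N\to\infty}\frac{\mathbb E[N_j]}{\ln N}\ge\frac1{\mathcal K(\nu_j,\theta_j)}. \tag{4}$$

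### 3.3 Bin-wise index policies

The history $h$ of an arm records its pulls and its revealed bins. Its *counters* are the number $n$ of pulls and, for each $m$, the number $n_m$ and the sum $S_m$ of the revealed $m$-th bins. We put $S=(S_1,\dots,S_T)$ and $\hat\gamma=S/n$, with $\hat\gamma=0$ if $n=0$.

An index policy pulls an arm maximizing $R_jI_j(t,h_j)$, where the function $I_j$ may depend on $N$. We write $\bar I_j=\min(I_j,T)$.

**Definition 2 (Bin-Wise Index Policy).** *An index policy is bin-wise if for every $\varepsilon>0$ there is $t_0$, independent of $N$, such that the following hold for all arms, all histories and all $t_0\le t\le t'\le N$.*

1. *Optimism: $\bar I_j(t,h)\ge|\hat\gamma|-\varepsilon$, and $\bar I_j(t,h)\ge T-\varepsilon$ if $n\le1/\varepsilon$.*
2. *Convergence: $\bar I_j(t,h)\le|\hat\gamma|+\varepsilon$ if $n\ge\sqrt N$.*
3. *Stability: $\bar I_j(t,h)\le\bar I_j(t',h')+\varepsilon$ if $h$ and $h'$ have the same $n$ and their other counters differ by at most $T$.*

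Stability says that, up to a vanishing error, the index depends only on the counters, is insensitive to a few bins, and does not decrease with time. The index need not be a sum over bins.

**Definition 3 (Profile).** *A profile is a continuous function $U:[0,1]^T\times[0,\infty]\to[0,T]$, nondecreasing in its last argument, with $U(\gamma,0)=|\gamma|$ and $U(\gamma,\infty)=T$. A policy has profile $U$ if $\bar I_j(t,h)-U(\hat\gamma,(\ln t)/n)\to0$ as $t\to\infty$, uniformly in $j$, $h$ and $N\ge t$.*

A policy with a profile is bin-wise. For large $n$, this follows from uniform continuity and monotonicity, and for bounded $n$ the truncated index tends to $T$. The same two cases show that changing a bounded number of buckets does not affect a profile. The frequentist algorithms of the thesis therefore have the following profiles.

| Policy | Profile $U(\gamma,y)$ |
|---|---|
| PR-T-UCB-P | $\min(T,\ \lvert\gamma\rvert+T\sqrt{2y})$ |
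| PR-BW-UCB-P | $\sum_m\min(1,\ \gamma_m+\sqrt{2y})$ |
| PR-NT-UCB-P | $\min(T,\ \lvert\gamma\rvert+\sqrt{2Ty})$ |

### 3.4 The two rates

Let $u(p,y)=\max\{z\in[p,1]:\mathrm{kl}(p,z)\le y\}$.

**Definition 4 (Summed Rate).** *Put $U_B(\gamma,y)=\sum_m u(\gamma_m,y)$. For $|\gamma|<\theta<T$, let $\beta(\gamma,\theta)$ be the unique $y$ with $U_B(\gamma,y)=\theta$.*

**Definition 5 (Comonotone Rate).** *Let $P^\gamma$ be the law of the bucket $(\mathbb 1\{V\le\gamma_m\})_m$, with $V$ uniform on $[0,1]$, and let $\nu^\gamma$ be the law of its total. Put*
$$\kappa(\gamma,\theta)=\mathcal K(\nu^\gamma,\theta),\qquad U_C(\gamma,y)=\sup\{\theta<T:\kappa(\gamma,\theta)\le y\}.$$

We set $\beta=\kappa=\infty$ for $\theta\ge T$. Both rates are invariant under permutations of the bins. If $\gamma$ is nonincreasing, then $\nu^\gamma(X\ge m)=\gamma_m$. Hence $\nu^{\gamma_j}=\nu_j$ on lifetime instances.

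The properties of $\mathcal K$ in Section 2.1 show that $U_C$ is a profile. So is $U_B$, since $u$ is the case $T=1$ of $U_C$. If $|\gamma|<T$, both are strictly increasing in $y$.

**Lemma 1.** *If a random bucket has mean $\gamma$ and its total has law $\nu$, then $\kappa(\gamma,\theta)\le\mathcal K(\nu,\theta)$ for all $\theta\in[0,T)$. Moreover, for $|\gamma|<\theta<T$,*
$$\mathrm{kl}(|\gamma|/T,\theta/T)\le\beta(\gamma,\theta)\le\kappa(\gamma,\theta).$$
*The three quantities coincide if all the $\gamma_m$ are equal. Otherwise the first inequality is strict.*

**Proof of Lemma 1.** Order the bins so that $\gamma$ is nonincreasing. For every integer $k\ge0$,
$$\mathbb E(|Z|-k)^+\le\sum_{m>k}\gamma_m=\mathbb E_{\nu^\gamma}(X-k)^+.$$
The means of $\nu$ and $\nu^\gamma$ agree. So every concave function has an expectation under $\nu$ at least as large as under $\nu^\gamma$, and (2) gives the first claim.

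Put $u_m=u(\gamma_m,\beta)$. A law $\nu'$ with mean above $\theta=\sum_m u_m$ has $\nu'(X\ge m)>u_m$ for some $m$. Then $u_m<1$, and data processing gives $\mathrm{KL}(\nu^\gamma,\nu')\ge\mathrm{kl}(\gamma_m,u_m)=\beta$. Thus $\kappa\ge\beta$.

The log-sum inequality gives $\mathrm{kl}(|\gamma|/T,\theta/T)\le\frac1T\sum_m\mathrm{kl}(\gamma_m,u_m)\le\beta$. Equality requires $\gamma_m=c_1u_m$ and $1-\gamma_m=c_2(1-u_m)$ for constants $c_1<1<c_2$, which forces all the $\gamma_m$ to be equal. In that case $\nu^\gamma$ is supported on $\{0,T\}$, and an alternative on the same two points gives $\kappa\le\mathrm{kl}(|\gamma|/T,\theta/T)$. ∎

## 4 Algorithms

### 4.1 PR-BW-BayesUCB-P and PR-CO-UCB-P

The index of PR-BW-BayesUCB-P is $\sum_m q_m$, where $q_m$ is the quantile of order $1-1/t$ of $\mathrm{Beta}(S_m+1,n_m-S_m+1)$.

The new algorithm PR-CO-UCB-P (Comonotone UCB) uses the same counters. It sorts the estimated bin means and treats them as a survival function. Its index is $U_C(\hat\gamma,(\ln t)/n)$, which by (2) is a one-dimensional minimization.

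**Algorithm 1** PR-CO-UCB-P

```
1: for t = 1, ..., N do
2:     for each arm j, with counters n, S_1, ..., S_T do
3:         if n = 0 then I_j ← T
4:         else
5:             sort S_1/n, ..., S_T/n into g_1 ≥ ... ≥ g_T
6:             I_j ← inf over ξ > T of
                     ξ − ξ · t^(−1/n) · Π_m ((ξ−m)/(ξ−m+1))^(g_m)
7:     pull an arm maximizing R_j I_j
8:     update the counters with the revealed bins
```

### 4.2 Theoretical Analysis

**Theorem 1.** *On every instance of Section 3.1, every suboptimal arm $j$ satisfies*
$$\lim_{N\to\infty}\frac{\mathbb E[N_j]}{\ln N}=\begin{cases}1/\beta(\gamma_j,\theta_j)&\text{under PR-BW-BayesUCB-P},\\ 1/\kappa(\gamma_j,\theta_j)&\text{under PR-CO-UCB-P}.\end{cases}$$

By Lemma 1, when $\theta_j<T$ the Bayesian algorithm beats the Bernoulli coefficient $1/\mathrm{kl}(|\gamma_j|/T,\theta_j/T)$ exactly when the bin means are not all equal. At this order, it does not matter whether the large bins come early or late.

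The proof uses two lemmas.

**Lemma 2.** *Fix a bin-wise index policy, an instance, an arm $j$ and $c,\varepsilon>0$. With probability tending to one as $N\to\infty$:*

- *there is a round $t'\in(N/2,N]$ in which $I_j\le\theta_j+\varepsilon$;*
- *whenever arm $j$ has $n\le c\ln N$ pulls, $\|S-n\gamma_j\|_\infty\le(\ln N)^{2/3}$.*

**Proof of Lemma 2.** At most $K(\sqrt N+1)$ rounds pull an arm with fewer than $\sqrt N$ previous pulls. So, for large $N$, some round $t'>N/2$ pulls an arm $k$ with at least $\sqrt N$ previous pulls. By Convergence and the strong law of large numbers, $\bar I_k\le|\gamma_k|+o(1)<T$ with probability tending to one. Then $R_jI_j\le R_kI_k\le\mu^*+o(1)$.

The second claim follows from Hoeffding's inequality and a union bound over $n$ and $m$. Incomplete buckets change each $S_m$ by at most $T$. ∎

**Lemma 3.** *Let a policy have profile $U$, let $j$ be suboptimal, and let $0<y<\infty$.*

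*(a) If $U(\gamma_j,y)>\theta_j$, then $\liminf\mathbb E[N_j]/\ln N\ge1/y$.*

*(b) If $U\ge U_C$ everywhere and $U(\gamma_j,y)<\min(\theta_j,T)$, then $\limsup\mathbb E[N_j]/\ln N\le1/y$.*

**Proof of Lemma 3.** (a) Suppose that $N_j\le(\ln N)/y$ on the event of Lemma 2 with $c=1/y$, and consider round $t'$. If $n\le(\ln N)^{3/4}$, then $\bar I_j=T-o(1)$. Otherwise $\hat\gamma=\gamma_j+o(1)$ and $(\ln t')/n\ge y-o(1)$. In both cases $\bar I_j\ge U(\gamma_j,y)-o(1)$, which contradicts Lemma 2 for small $\varepsilon$ and large $N$.

(b) Fix a small $\varepsilon>0$. Let $\bar z_n$ be the mean of the first $n$ buckets of an arm, including the unrevealed bins. Beyond some constant round, $\bar I$ is within $\varepsilon$ of $U(\bar z_n,(\ln t)/n)$, or of $T$ if $n=0$. We consider only these rounds.

Take an optimal arm. Let its total have law $\nu_*$ and mean $g>0$, let $\hat\nu_n$ be the empirical law of its first $n$ totals, and put $\theta=g-\varepsilon$. Call a round *bad* if the index of this arm is below $g-2\varepsilon$.

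In a bad round, $U_C(\bar z_n,(\ln t)/n)<\theta$. Lemma 1, applied to the empirical law of the buckets, gives $n\mathcal K(\hat\nu_n,\theta)>\ln t$. Thus a given $n$ accounts for at most $e^{n\mathcal K(\hat\nu_n,\theta)}$ bad rounds, and for none unless $\hat\nu_n$ has mean below $\theta$.

For any law $\pi$, the mixture $\frac\theta g\nu_*+\frac\varepsilon g\pi$ has mean at least $\theta$. Convexity then gives $\mathcal K(\pi,\theta)\le\frac\theta g\mathrm{KL}(\pi,\nu_*)$. If $\pi$ has mean below $\theta$, Pinsker's inequality gives $\mathrm{KL}(\pi,\nu_*)\ge2\varepsilon^2/T^2$. By (3), the expected number of bad rounds is at most
$$\sum_{n\ge1}(n+1)^{T+1}\exp\Big(-\frac{2n\varepsilon^3}{gT^2}\Big)<\infty.$$

In any other round, a pull of $j$ with $n\ge(\ln N)/y$ requires its own mean bucket to satisfy $U(\bar z_n,y)\ge\min(\theta_j,T)-O(\varepsilon)$. For small $\varepsilon$, this keeps $\bar z_n$ at a fixed positive distance from $\gamma_j$. The probabilities of these events are summable in $n$. Hence $\mathbb E[N_j]\le(\ln N)/y+O(1)$. ∎

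**Proof of Theorem 1.** PR-CO-UCB-P has profile $U_C$, and $U_B\ge U_C$ by Lemma 1. By Lemma 3, it remains to show that PR-BW-BayesUCB-P has profile $U_B$.

Fix a bin and $\eta>0$. Write $k=n_m$, $p=S_m/k$ and $v=u(p,(\ln t)/k)$. By the standard bounds on binomial coefficients, the posterior density at $z$ lies between $e^{-k\,\mathrm{kl}(p,z)}$ and $(k+1)e^{-k\,\mathrm{kl}(p,z)}$. Also, $\mathrm{kl}(p,z')\ge\mathrm{kl}(p,z)+2(z'-z)^2$ for $p\le z\le z'$. For $t\ge2$ and $k$ large in terms of $\eta$ alone, we obtain the following.

- The mass above $v+\eta$ is at most $(k+1)e^{-2k\eta^2}/t<1/t$.
- If $v-2\eta\ge p$, the mass of $[v-2\eta,v-\eta]$ is at least $\eta e^{2k\eta^2}/t>1/t$.
- If $v-2\eta<p$, the mass below $v-3\eta$ is at most $(k+1)e^{-2k\eta^2}<1/2$.

So $|q_m-v|\le3\eta$. Since $n-T\le k\le n$, uniform continuity of $u$ settles the case of large $n$. For bounded $n$ only finitely many posteriors occur, and both $q_m$ and $u(\hat\gamma_m,(\ln t)/n)$ tend to one. ∎

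## 5 Lower Bounds

### 5.1 Bin-wise index policies

We first show that PR-CO-UCB-P is optimal in its class, whatever the true dependence between the bins.

**Theorem 2.** *For every consistent bin-wise index policy, every instance of Section 3.1 and every suboptimal arm $j$,*
$$\liminf_{N\to\infty}\frac{\mathbb E[N_j]}{\ln N}\ge\frac1{\kappa(\gamma_j,\theta_j)}.$$

The idea is that a better arm with strongly dependent bins can produce the same counters. If the policy stops exploring at those counters, it abandons the better arm too.

**Lemma 4.** *Fix a bin-wise index policy, arms $j\ne k$, $\gamma\in[0,1]^T$, $c>0$ and $\theta\in(0,T)$ with $R_j\theta<R_kT$ and $c\,\kappa(\gamma,\theta)<1$. Suppose that, for infinitely many $N$, there are $t'\in(N/2,N]$ and a history $h'$ of arm $j$ with*
$$n\le c\ln N,\qquad\|S-n\gamma\|_\infty\le(\ln N)^{2/3},\qquad I_j(t',h')\le\theta.$$
*Then, for every $\eta>0$, some instance has $\mathfrak R_N\ge N^{1-c\kappa(\gamma,\theta)-\eta}$ for infinitely many $N$. If $\gamma$ and the vectors $S$ are nonincreasing, it can be chosen to be a lifetime instance.*

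**Proof of Lemma 4.** *The instance.* Choose $\nu'$ with mean above $\theta$ and $\mathrm{KL}(\nu^\gamma,\nu')<\kappa(\gamma,\theta)+\eta/(4c)$. Turn a total $X$ into a bucket by placing ones in the $X$ positions with the largest $\gamma_m$, breaking ties in a fixed way. This injective map sends $\nu^\gamma$ to $P^\gamma$.

Mix the image of $\nu'$ with a small amount of the uniform law on all buckets, or on all lifetime buckets in the nonincreasing case. We obtain a law $Q$ with mean total $\theta'\in(\theta,T)$ and
$$\mathrm{KL}(P^\gamma,Q)\le\kappa(\gamma,\theta)+\eta/(2c).$$

Give arm $j$ the law $Q$. Give arm $k$ buckets that are all ones or all zeros, with mean total $g<T$ such that $R_j\theta<R_kg<R_j\theta'$. All other arms pay zero, so $j$ is the unique optimal arm. Choose $\varepsilon>0$ with $\theta+\varepsilon<T$ and $R_j(\theta+\varepsilon)<R_k(g-3\varepsilon)$. Let $t_0$ correspond to $\varepsilon/T^2$ in Definition 2.

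*Arm $k$ keeps a high index.* Let $\mathcal E_1$ be the event that all running averages of the totals of arm $k$ are at least $g-\varepsilon$. Its probability is a positive constant. Indeed, the strong law controls the averages beyond some fixed length, and conditioning the initial buckets to be all ones only raises the averages.

On $\mathcal E_1$, Optimism gives $I_k\ge g-3\varepsilon$ in all rounds $t\ge t_0$. Its second clause applies up to $T^2/\varepsilon$ pulls. After that its first clause applies, and incomplete buckets lower $|\hat\gamma|$ by at most $\varepsilon$.

*Arm $j$ reproduces the counters of $h'$.* Let $\mathcal E_2$ be the event that the first $n$ buckets of arm $j$ sum to $S$. It is independent of $\mathcal E_1$. The buckets $(\mathbb 1\{i\le S_m\})_m$, for $i=1,\dots,n$, have sum $S$ and empirical law $P^{S/n}$. By (3),
$$\mathbb P(\mathcal E_2)\ge(n+1)^{-2^T}\exp\big(-n\,\mathrm{KL}(P^{S/n},Q)\big)\ge N^{-c\kappa(\gamma,\theta)-\eta/2-o(1)}.$$
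For the last step, note that $z\mapsto\mathrm{KL}(P^z,Q)$ is bounded and continuous on the cube, or on its nonincreasing vectors in the lifetime case. Moreover, either $n\le(\ln N)^{3/4}$ or $S/n=\gamma+o(1)$.

*Arm $j$ is abandoned.* Since $I_j(t',h')\le\theta<T$, Optimism forces $n\to\infty$, so eventually $n\ge t_0$. On $\mathcal E_1\cap\mathcal E_2$, consider a round $t\le N/2$ in which arm $j$ has exactly $n$ previous pulls. Its counters are within $T$ of those of $h'$, so Stability gives $I_j\le\theta+\varepsilon$, and arm $k$ is preferred to it.

Therefore at least $\lfloor N/2\rfloor-n$ pulls are suboptimal on this event. Multiplying by its probability proves the claim. ∎

**Proof of Theorem 2.** We may assume $\theta_j<T$. Let $k$ be an optimal arm and let $0<c<1/\kappa(\gamma_j,\theta_j)$. Since $\mu^*<R_kT$, we can choose $\theta\in(\theta_j,T)$ with $R_j\theta<R_kT$ and $c\,\kappa(\gamma_j,\theta)<1$.

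If $\mathbb P(N_j\le c\ln N)$ did not tend to zero, Lemma 2 would provide the histories required by Lemma 4 for infinitely many $N$. This would contradict consistency. ∎

**Corollary 1.** *Let $K=2$ and $R_1=R_2=1$. If a policy with profile $U$ is consistent on lifetime instances, then $U(\gamma,y)\ge U_C(\gamma,y)$ for all nonincreasing $\gamma$ and all $y$. Moreover, for $T\ge5$ and every $\eta>0$, there is a lifetime instance on which PR-NT-UCB-P has $\mathfrak R_N\ge N^{1-4/T-\eta}$ for infinitely many $N$.*

**Proof of Corollary 1.** Suppose $U(\gamma,y)<\theta<U_C(\gamma,y)$. Then $0<y<\infty$ and $\kappa(\gamma,\theta)<y$. Apply Lemma 4 with $c=1/y$, $t'=N$, and a history of $n=\lfloor c\ln N\rfloor$ complete buckets with $S_m=\lfloor n\gamma_m\rfloor$. This gives polynomial regret on a lifetime instance.

For PR-NT-UCB-P, take all $\gamma_m=1/2$ and $y=T\delta^2/2$, so that $U(\gamma,y)=T(1/2+\delta)$. As $\theta$ decreases to this value, $\kappa(\gamma,\theta)/y$ tends to $\mathrm{kl}(\frac12,\frac12+\delta)/y$. This tends to $4/T$ as $\delta\to0$. ∎

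Thus the $O(T\ln N)$ bound in Theorem 4 of the thesis fails without an assumption on the dependence between bins. Its proof applies McDiarmid's inequality to the individual bins, which requires independence. Romano et al. (2022) make an independence assumption explicitly.

### 5.2 The exact price of summing

The function $\varphi(s)=s/(1-e^{-s})$, with $\varphi(0)=1$, is an increasing bijection from $\mathbb R$ to $(0,\infty)$. For $\xi>T$, $m\in\{1,\dots,T\}$ and $\theta\in[0,m-1]\cup[m,T]$, define
$$d_m=\ln\frac{\xi-m+1}{\xi-m},\qquad s_m=\varphi^{-1}\big(d_m(\xi-\theta)\big),\qquad w_m(\xi,\theta)=\frac{d_m}{|s_m|}.$$
Direct substitution gives $s_m=d_m$ at $\theta=m-1$ and $s_m=-d_m$ at $\theta=m$. Hence $s_m>0$ for $\theta\le m-1$ and $s_m<0$ for $\theta\ge m$. Also $0<w_m\le1$, with equality at those two points. Set
$$\rho_T=\max_{b\in\{0,\dots,T\}}\ \sup_{\xi>T}\ \sum_{m=1}^Tw_m(\xi,b).$$
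Finally, let $O_n=\sum_{i=1}^n\frac1{2i-1}$ and $A_T=O_{\lfloor T/2\rfloor}+O_{\lceil T/2\rceil}$.

**Theorem 3.** *For every $T\ge1$,*
$$\sup_{\gamma\in[0,1]^T,\ |\gamma|<\theta<T}\ \frac{\kappa(\gamma,\theta)}{\beta(\gamma,\theta)}=\rho_T.$$
*Moreover,*
$$\ln T+1\le A_T\le\rho_T\le\min\big(A_T+\tfrac12\ln2,\ \ln T+\tfrac53\big).$$

**Proof of Theorem 3.** We may take $\gamma$ nonincreasing. For $\xi>T$ and $z,v\in[0,1]^T$, put
$$\Psi(z,v)=\ln\xi-\sum_m z_md_m-\ln(\xi-|v|).$$
Let $\mathbf u$ have entries $u_m=u(\gamma_m,\beta)$, so that $|\mathbf u|=\theta$ and $\mathrm{kl}(\gamma_m,u_m)\le\beta$. By (2), $\kappa(\gamma,\theta)=\sup_{\xi>T}\Psi(\gamma,\mathbf u)$.

Let $\mathbf 1_b$ consist of $b$ ones followed by zeros, and note that $\Psi(\mathbf 1_b,\mathbf 1_b)=0$. For the upper bound, we move from such a pair to $(\gamma,\mathbf u)$ one coordinate at a time.

*Step 1: the cost of one coordinate.* Let $\theta'$ be the current value of $|v|$. We claim that setting $(z_m,v_m)=(\gamma_m,u_m)$ increases $\Psi$ by at most $w_m(\xi,\tau)\beta$ in each of two situations:

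- an *up move*, where the pair was $(0,0)$ and $\theta'\le\tau\le m-1$;
- a *down move*, where the pair was $(1,1)$ and $\theta'\ge\tau\ge m$.

Write $d,s,w$ for the values of $d_m,s_m,w_m$ at $(\xi,\tau)$. By definition, $w|1-e^{-s}|=1/(\xi-\tau)$. Since $w\le1$, we also have $w\ln(1+x)\le\ln(1+wx)$ for $x>-1$.

An up move changes $\Psi$ by $-\gamma_md-\ln\big(1-\frac{u_m}{\xi-\theta'}\big)$. Applying (1) with parameter $-s$ and multiplying by $w$,
$$-\gamma_md\le w\beta+w\ln\big(1-u_m(1-e^{-s})\big)\le w\beta+\ln\Big(1-\frac{u_m}{\xi-\tau}\Big).$$
The claim follows because $\theta'\le\tau$.

A down move changes $\Psi$ by $(1-\gamma_m)d-\ln\big(1+\frac{1-u_m}{\xi-\theta'}\big)$. Applying (1) to $(1-\gamma_m,1-u_m)$ with parameter $-s>0$,
$$(1-\gamma_m)d\le w\beta+w\ln\big(1+(1-u_m)(e^{-s}-1)\big)\le w\beta+\ln\Big(1+\frac{1-u_m}{\xi-\tau}\Big).$$
The claim follows because $\theta'\ge\tau$.

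*Step 2: the order of the moves.* Start from $(\mathbf 1_b,\mathbf 1_b)$ with $b=\lfloor\theta\rfloor$. First change coordinate $b+1$. This is an up move with $\tau=b$, and it costs at most $\beta$. Then use $\tau=\theta$ and proceed as follows.

- If $\theta'<\theta$, change a remaining coordinate $m\ge b+2$.
- If $\theta'>\theta$, change a remaining coordinate $m\le b$.
- If $\theta'=\theta$, change any remaining coordinate.

The required coordinate always exists. Indeed, the final value of $|v|$ is $\theta$, only up moves can raise it, and only down moves can lower it. Step 1 now gives
$$\Psi(\gamma,\mathbf u)\le\beta\Big(1+\sum_{m\ne b+1}w_m(\xi,\theta)\Big). \tag{5}$$

*Step 3: integer thresholds are the worst.* For $m\ne b+1$, we show that $w_m$ is a convex function of $x=\ln(\xi-\theta)$ as $\theta$ ranges over $[b,b+1]$. On this range $s=s_m$ has constant sign, and
$$\frac{dx}{ds}=q(s):=\frac1s-\frac1{e^s-1},\qquad\frac{dw_m}{dx}=-\frac{d_m\operatorname{sign}(s)}{s^2q(s)}.$$
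The number $q(s)$ is the mean of the density proportional to $e^{-sz}$ on $[0,1]$, so it is positive and decreasing in $s$. Thus $s^2q(s)$ decreases on $s<0$. On $s>0$ it equals $s\big(1-\frac{s}{e^s-1}\big)$, which increases. In both cases $dw_m/dx$ increases with $x$.

The bracket in (5) is therefore largest at $\theta=b$ or $\theta=b+1$. At both points $w_{b+1}=1$, so the bracket is at most $\rho_T$. Taking the supremum over $\xi$ proves $\kappa\le\rho_T\beta$.

*Step 4: a matching example.* Fix $b\in\{0,\dots,T\}$ and $\xi>T$, and evaluate $s_m$ at $(\xi,b)$. Put $a_m=1/(e^{s_m}-1-s_m)$ and, for small $y>0$, define
$$\gamma_m=1-a_my\quad(m\le b),\qquad\gamma_m=a_my\quad(m>b).$$
The sequence $s_m$ increases with $m$, and it is negative exactly for $m\le b$. So $a_m$ increases on $m\le b$ and decreases on $m>b$, and $\gamma$ is nonincreasing for small $y$. Set $\theta=U_B(\gamma,y)\in(|\gamma|,T)$, so that $\beta(\gamma,\theta)=y$.

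As $y\to0$, we have $\mathrm{kl}(ay,a'y)/y\to a\ln(a/a')-a+a'$. This limit is strictly monotone in $a'$ on each side of $a$, and it equals one at $(a,a')=(a_m,a_me^{s_m})$. Hence $u_m=a_me^{s_m}y+o(y)$ for $m>b$, and $1-u_m=a_me^{s_m}y+o(y)$ for $m\le b$. Expanding $\Psi$ at $(\mathbf 1_b,\mathbf 1_b)$ gives
$$\frac{\kappa(\gamma,\theta)}{\beta(\gamma,\theta)}\ge\frac{\Psi(\gamma,\mathbf u)}y\longrightarrow\sum_m\operatorname{sign}(s_m)\,a_m\Big(\frac{e^{s_m}}{\xi-b}-d_m\Big)=\sum_m\frac{d_m}{|s_m|}.$$
The last equality uses $1/(\xi-b)=d_m(1-e^{-s_m})/s_m$. So the supremum equals $\rho_T$.

*Step 5: the size of $\rho_T$.* Fix $b$ and put $\alpha_m=|m-b-\frac12|$. Since $\varphi(s)=1+s/2+O(s^2)$, we have $w_m(\xi,b)\to1/(2\alpha_m)$ as $\xi\to\infty$. Taking $b=\lfloor T/2\rfloor$ gives $\rho_T\ge A_T$.

For the upper bound, let $L(x,x')=(x-x')/\ln(x/x')$ be the logarithmic mean. It increases in each argument and lies between the geometric and arithmetic means. Put $J=\xi-b$ and $J'=Je^{-s_m}$. The definition of $s_m$ gives
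$$w_m=\frac1{|J-J'|},\qquad L(J,J')=\frac1{d_m}=L(\xi-m,\xi-m+1).$$

Let $m\le b$. The quantity $1/L$ is the average of the convex function $1/z$ over an interval, so it grows when the interval widens about its midpoint. Hence $L(J,J+2\alpha_m)\le1/d_m$. It follows that $J'\ge J+2\alpha_m$ and $w_m\le1/(2\alpha_m)$.

Let $m=b+i$, with $1\le i\le r:=T-b$. Then $\sqrt{JJ'}\le1/d_m\le J-\alpha_m$, so $J-J'\ge\alpha_m(2J-\alpha_m)/J$. Since $J>r$,
$$w_m\le\frac1{2\alpha_m}+\frac1{2(2J-\alpha_m)}\le\frac1{2i-1}+\frac1{4r-2i+1}.$$

Altogether, $\sum_mw_m\le O_b+O_{2r}$. For $i\ge2$ we have $\frac1{2i-1}\le\frac12\ln\frac i{i-1}$, which yields $O_{2r}\le O_r+\frac12\ln2$. By concavity $O_b+O_r\le A_T$, so $\rho_T\le A_T+\frac12\ln2$.

The same estimate gives $O_n\le1+\frac12\ln n$ for $n\ge1$. If $b,r\ge1$, then
$$O_b+O_{2r}\le2+\tfrac12\ln(2br)\le\ln T+2-\tfrac12\ln2<\ln T+\tfrac53.$$
If $br=0$, the sum is at most $1+\frac12\ln(2T)$, which is smaller.

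Finally, $A_1=1$, and for $T\ge2$ we have $A_T\ge\frac12+\sum_{i\le T}\frac1i\ge\ln T+1$. ∎

**Corollary 2.** *On an instance of Section 3.1, let $B=\sum_{j:\Delta_j>0}\Delta_j/\beta(\gamma_j,\theta_j)$ be the limit of $\mathfrak R_N/\ln N$ for PR-BW-BayesUCB-P. Then $\liminf\mathfrak R_N/\ln N\ge B/\rho_T$ for every consistent bin-wise index policy. On lifetime instances, the same holds for every consistent policy. In neither statement can $\rho_T$ be replaced by a smaller constant.*

**Proof of Corollary 2.** Combine Theorems 1 and 3 with Theorem 2 for the first claim, and with (4) for the second. For sharpness, take two lifetime arms with $R_1=R_2=1$, one with the vector $\gamma$ of Step 4 and the other with mean $\theta$. By Theorem 1, PR-CO-UCB-P improves on $B$ by the factor $\kappa/\beta$, which can be made arbitrarily close to $\rho_T$. ∎

**Example 1 (Dependence that the counters miss).** Outside lifetime instances, some restriction on the policy is necessary. Let $T=2$ and $R_1=R_2=1$. One arm returns $(1,0)$ or $(0,1)$ with equal probability, and the other has mean $1+\Delta<2$. For the first arm, $\kappa=-\frac12\ln(1-\Delta^2)$, while the law of its total has $\mathcal K=-\ln(1-\Delta)$.

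Consider the index $\sup\{\theta<T:\mathcal K(\hat\nu,\theta)\le(\ln t)/n\}$, where $\hat\nu$ is the empirical law of the completed totals, with value $T$ before any is complete. It pulls the first arm at most $(1+o(1))(\ln N)/\mathcal K$ times in expectation, by the proof of Lemma 3(b) with $\hat\nu_n$ in place of $\bar z_n$. Every consistent bin-wise index policy therefore loses at least the factor $\mathcal K/\kappa\sim2/\Delta$, which is unbounded as $\Delta\to0$.

### 5.3 Additive policies

One might try to remove the logarithmic loss by giving each bin its own confidence level, or its own kind of bound. Call a profile *additive* if, for $0<y<\infty$,
$$U(\gamma,y)=\min\big(T,F(\gamma,y)\big),\qquad F(\gamma,y)=\sum_mf_m(\gamma_m,y),$$
where the $f_m$ are arbitrary real functions. They need not be valid confidence bounds individually. The profile $U_B$ and the three profiles in Section 3.3 are additive.

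**Theorem 4.** *Let $K=2$ and $R_1=R_2=1$. Suppose that a policy with an additive profile satisfies $\limsup\mathbb E[N_j]/\ln N\le C/\mathcal K(\nu_j,\theta_j)$ for the suboptimal arm of every lifetime instance. Then $C\ge A_T\ge\rho_T-\frac12\ln2$.*

**Proof of Theorem 4.** For nonincreasing $\gamma$ and $0<y<\infty$, we have
$$U_C(\gamma,y)\le U(\gamma,y)\le U_C(\gamma,Cy). \tag{6}$$
The first inequality is Corollary 1. If the second failed, choose $\theta$ with $U_C(\gamma,Cy)<\theta<U(\gamma,y)$, and pair the lifetime arm $\gamma$ with one of mean $\theta$. Lemma 3(a) would give a coefficient of at least $1/y>C/\kappa(\gamma,\theta)$, contrary to the assumption.

Fix a nonincreasing $\gamma\in(0,1)^T$. Let $\gamma^{(m)}=(1,\dots,1,\gamma_m,0,\dots,0)$, with $\gamma_m$ in position $m$. Additivity gives the identity
$$F(\gamma,y)=\sum_{m=1}^TF(\gamma^{(m)},y)-\sum_{b=1}^{T-1}F(\mathbf 1_b,y).$$

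Using alternatives supported on $\{m-1,m\}$, the first inequality of (6) gives $F(\gamma^{(m)},y)\ge m-1+u(\gamma_m,y)$. By (2), $U_C(\mathbf 1_b,Cy)=T-(T-b)e^{-Cy}$, which is below $T$ for $b<T$. The second inequality of (6) then gives $F(\mathbf 1_b,y)\le b+CTy$. Substituting in the identity and using (6) once more,
$$U_C(\gamma,Cy)\ge U_B(\gamma,y)-CT^2y. \tag{7}$$

Let $\sigma^2$ be the variance of $\nu^\gamma$, and put $\sigma_m^2=\gamma_m(1-\gamma_m)$. As $y\to0$, Taylor's formula gives $U_B(\gamma,y)=|\gamma|+\sqrt{2y}\sum_m\sigma_m+o(\sqrt y)$.

For small $\delta>0$, taking $\theta=|\gamma|+\delta$ and $\xi=\theta+\sigma^2/\delta$ in (2) gives $\kappa(\gamma,\theta)\ge\delta^2/(2\sigma^2)-O(\delta^3)$. Hence $U_C(\gamma,Cy)\le|\gamma|+\sigma\sqrt{2Cy}+o(\sqrt y)$, and (7) implies
$$C\ge\Big(\sum_m\sigma_m\Big)^2\Big/\sigma^2.$$

Now take $b=\lfloor T/2\rfloor$ and $k_m=|2m-2b-1|$. For small $\varepsilon>0$, set $\gamma_m=1-\varepsilon/k_m^2$ for $m\le b$ and $\gamma_m=\varepsilon/k_m^2$ for $m>b$. Then $\sum_m\sigma_m=(1+o(1))\sqrt\varepsilon\,A_T$, while
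$$\sigma^2\le\mathbb E_{\nu^\gamma}(X-b)^2=\sum_mk_m\frac{\varepsilon}{k_m^2}=\varepsilon A_T.$$
Letting $\varepsilon\to0$ gives $C\ge A_T$. The last inequality of the statement is part of Theorem 3. ∎

## 6 Conclusions

For Bernoulli bins and known deterministic feedback, we determined the logarithmic regret of PR-BW-BayesUCB-P and the room left for improving it. On lifetime instances, its worst-case ratio to the optimum is exactly $\rho_T=\ln T+O(1)$. No additive profile lowers this ratio by more than $\frac12\ln2$, whereas sorting the same counters and computing one joint bound removes the loss. On general instances, $\rho_T$ is still the largest gain available to consistent bin-wise index policies, although policies that record the totals of individual pulls can gain an unbounded factor.

These results are asymptotic in $N$ with $T$ fixed, and they concern the pull reward. They do not measure the finite-horizon benefit of seeing bins early. Natural next steps are a finite-time version of Corollary 2 and a corresponding analysis for the normalized pull reward.

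## Bibliography

A. Agostini. *Multi-Armed Bandit with Persistent Reward*. Master's thesis, Politecnico di Milano, 2021.

T. W. Anderson. Confidence limits for the expected value of an arbitrary bounded random variable with a continuous distribution function. *Bulletin of the International Statistical Institute*, 43, 1969.

R. H. Berk and D. H. Jones. Goodness-of-fit test statistics that dominate the Kolmogorov statistics. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 47, 1979.

A. N. Burnetas and M. N. Katehakis. Optimal adaptive policies for sequential allocation problems. *Advances in Applied Mathematics*, 17, 1996.

O. Cappé, A. Garivier, O.-A. Maillard, R. Munos, and G. Stoltz. Kullback–Leibler upper confidence bounds for optimal sequential allocation. *Annals of Statistics*, 41, 2013.

T. M. Cover and J. A. Thomas. *Elements of Information Theory*. Wiley, second edition, 2006.

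R. Degenne and V. Perchet. Combinatorial semi-bandit with known covariance. In *NeurIPS*, 2016.

J. Dhaene, M. Denuit, M. J. Goovaerts, R. Kaas, and D. Vyncke. The concept of comonotonicity in actuarial science and finance: theory. *Insurance: Mathematics and Economics*, 31, 2002.

A. Gore and S. Kalyanakrishnan. Local indices are not enough: Synchrony and global information in bandit algorithms. arXiv:2611.33056, 2026.

J. Honda and A. Takemura. An asymptotically optimal policy for finite support models in the multiarmed bandit problem. *Machine Learning*, 85, 2011. Numbering as in arXiv:0905.2776.

E. Kaufmann, O. Cappé, and A. Garivier. On Bayesian upper confidence bounds for bandit problems. In *AISTATS*, 2012.

A. B. Owen. Nonparametric likelihood confidence bands for a distribution function. *Journal of the American Statistical Association*, 90, 1995.

P. Perrault, V. Perchet, and M. Valko. Covariance-adapting algorithm for semi-bandits with application to sparse rewards. In *COLT*, 2020. arXiv:2604.13738.

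G. Romano, A. Agostini, F. Trovò, N. Gatti, and M. Restelli. Multi-armed bandit problem with temporally-partitioned rewards: When partial feedback counts. In *IJCAI*, 2022.

O. Schlisselberg, I. Cohen, T. Lancewicki, and Y. Mansour. Delay as payoff in MAB. In *AAAI*, 2025.

K. W. Zhang, T. Baldwin-McDonald, K. Ciosek, L. Maystre, and D. Russo. Impatient bandits: Optimizing for the long-term without delay. *Journal of Machine Learning Research*, 27, 2026.
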